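# Local Partial Monitoring Games: a Hierarchy in the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial monitoring hierarchy describes how the regret of one finite game grows with the horizon $T$. It does not say how regret grows with the number $K$ of arms in a family of games such as dueling bandits. We study *local* games, in which the learner selects a bounded tuple of arms, and gain and feedback are arbitrary fixed functions of the values on that tuple. We prove that every easy local game has adversarial minimax regret $\tilde\Theta(\min\{T,\sqrt{K^dT}\})$. The integer $d$ depends on the gain alone, and one generic algorithm attains the bound. For hard games, we find all possible rates when gains are additive and when the game is a duel. We then show that the hard class cannot be classified in general: it encodes the extremal function of Erdős's girth conjecture, and its exponent of $K$ is undecidable.

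## 1 Introduction

Partial monitoring (PM) models sequential decisions in which the learner's observation may differ from her gain. Every finite PM game is *trivial*, *easy*, *hard* or *hopeless*, with minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$.

Gajane and Urvoy (2015) proved that binary utility-based dueling bandits are easy. They also noted that the generic algorithms of the time guaranteed only $\tilde O(K\sqrt T)$ on this problem, whereas the dedicated algorithm REX3 (Gajane et al., 2015) guarantees $\tilde O(\sqrt{KT})$. They proposed duels as a test of how well the theory captures the structure of a problem.

Dueling bandits form a family of games, one for each $K$, generated by a single rule. We ask what such a rule implies about regret as a function of both $K$ and $T$. Our contributions are as follows.

- **Easy games (Theorem 4).** For a rule on $r$-tuples, the game with $2r$ arms determines the class of all larger games. If this class is easy, the rate is $\sqrt{K^dT}$, where $d$ is the degree of the undominated gains. Up to constants and logarithms, *any* feedback that makes the game easy is therefore as good as seeing every value on the selected tuple.
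- **Hard games that can be classified (Theorems 9 and 10).** Additive gains admit exactly five rates. Duels with arbitrary gain and feedback admit exactly seven.
- **Hard games in general (Theorems 12 and 13).** Already at degree two, regret can be governed by the largest number of edges in a graph of given girth. No algorithm decides whether the exponent of $K$ equals a given integer.

Section 6 compares these results with earlier work.

### 1.1 Dueling bandits

In each round of the utility-based problem, the opponent gives a value $m_i$ to every arm. The learner selects two arms $i,j$, possibly equal. She earns $(m_i+m_j)/2$ and sees only the sign of $m_i-m_j$, which we call *comparison feedback*.

Other gains are equally natural. A user who is offered two items may enjoy only the better one. We shall see that, with binary values, this change turns the rate $\sqrt{KT}$ into $K\sqrt T+K^{1/3}T^{2/3}$.

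### 1.2 Partial monitoring games

A finite game has an action set $\mathbf N$ and an outcome set $\mathbf M$. Each action $a$ has a known gain vector $g_a:\mathbf M\to[0,1]$ and a known feedback map $h_a$ on $\mathbf M$. The opponent fixes outcomes $m_1,\dots,m_T$ in advance. In round $t$ the learner draws an action $A_t$ and sees only $h_{A_t}(m_t)$. The minimax regret is

$$R_T=\min_{\text{learner}}\ \max_{m_1,\dots,m_T}\ \max_{a\in\mathbf N}\ \mathbb E\sum_{t=1}^T\big(g_a(m_t)-g_{A_t}(m_t)\big).$$

For a distribution $q$ on outcomes, $g_a(q)$ is the mean gain and $h_a(q)$ is the law of the feedback. The *gap* of $a$ under $q$ is $\max_b g_b(q)-g_a(q)$, and $a$ is *optimal* if its gap is zero. For a distribution $w$ on actions we write $g_w=\sum_aw_ag_a$.

## 2 Local problems as partial monitoring games

**Definition 1 (Local games).** A *rule* consists of integers $r,s\ge1$, a finite set $D$ of values, a finite set $\Gamma$ of *modes*, and two maps $g,h$ on $\Gamma\times D^{[r]^s}$, where $g$ takes values in $[0,1]$. For each $K$ it defines a game $G_K$.

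- An outcome is a map $m:[K]^s\to D$. The elements of $[K]^s$ are called *entries*.
- An action $a=(\gamma,i)$ is a mode and a tuple of arms $i:[r]\to[K]$. Repeated arms are allowed.
- Gain and feedback are $g_a(m)=g(\gamma,m^i)$ and $h_a(m)=h(\gamma,m^i)$, where $m^i(p_1,\dots,p_s)=m(i(p_1),\dots,i(p_s))$.

The case $s=1$ is the utility-based model. With $s=2$, values sit on pairs, as they do for preference matrices or edge weights. Modes allow the learner to choose a price or a type of query as well. A *duel* is a rule with $r=2$, $s=1$ and one mode.

Let $R(K,T)$ be the minimax regret of $G_K$. We write $\lesssim$ for an inequality that holds up to a constant factor for all $T\ge1$ and all large $K$. The factor and the threshold on $K$ depend only on the rule. A rule *has rate* $f(K,T)$ if

$$\min\{T,f\}\lesssim R(K,T)\lesssim f\sqrt{\log K}.$$

Any map $\pi:[K]\to[L]$ sends an action $a=(\gamma,i)$ of $G_K$ to the action $\pi a=(\gamma,\pi\circ i)$ of $G_L$. It also pulls an outcome $m$ of $G_L$ back to an outcome $m^\pi$ of $G_K$, in which arm $v$ is a copy of arm $\pi(v)$. By definition,

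$$g_a(m^\pi)=g_{\pi a}(m),\qquad h_a(m^\pi)=h_{\pi a}(m).\tag{1}$$

If $\pi$ is onto, a learner for $G_K$ can be used in $G_L$ by playing $\pi a$ in place of $a$. Hence $R(K,T)$ is non-decreasing in $K$.

**Definition 2 (Degree).** A function of $m$ has *degree at most $d$* if it is a sum of functions, each depending only on the entries in $U^s$ for some set $U$ of at most $d$ arms.

By (1), $\deg g_{\pi a}\le\deg g_a$.

## 3 Hierarchy and basic concepts

The next two definitions follow Bartók et al. (2014).

**Definition 3 (Cells).** The cell $C_a$ is the set of distributions under which $a$ is optimal. We call $a$ *essential* (strongly Pareto-optimal) if $\dim C_a=|\mathbf M|-1$. Two essential actions are *neighbors* if $\dim(C_a\cap C_b)=|\mathbf M|-2$.

Equivalently, $a$ is essential if some $q$ *exposes* it, meaning that every action optimal under $q$ has gain vector $g_a$. Every distribution has an essential optimal action.

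**Definition 4 (Observability).** For a set $\mathbf A$ of actions, let $O(\mathbf A)$ be the span of all real functions $f\circ h_c$ with $c\in\mathbf A$. A game is *globally observable* if $g_a-g_b\in O(\mathbf N)$ for all essential $a,b$. It is *locally observable* if $g_a-g_b\in O(\{c:C_a\cap C_b\subseteq C_c\})$ for all neighbors $a,b$.

**Theorem 1 (Classification; Bartók et al., 2014; Lattimore and Szepesvári, 2019a,b).** *If some action is always optimal, then $R_T=0$ (trivial). Otherwise:*

- *$R_T=\Theta(\sqrt T)$ if the game is locally observable (easy);*
- *$R_T=\Theta(T^{2/3})$ if it is globally but not locally observable (hard);*
- *$R_T=\Theta(T)$ if it is not globally observable (hopeless).*

**Definition 5 (Probes).** A *probe* for $f:\mathbf M\to\mathbb R$ is a randomized procedure that plays one action and outputs a number $Y$ with $\mathbb EY=f(m)$ for every outcome $m$. Its *size* is a bound on $|Y|$. A *free probe for the pair $(a,b)$* is a probe for $g_a-g_b$ whose expected gain is at least $(g_a(m)+g_b(m))/2$ for every $m$.

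A free probe simulates a utility-based duel between $a$ and $b$. If $f\in O(\mathbf A)$, importance weighting turns any distribution whose support contains $\mathbf A$ into a probe for $f$.

Let $P=\operatorname{conv}\{g_c:c\in\mathbf N\}-\mathbb R_+^{\mathbf M}$. Let $F_{ab}$ be the smallest face of $P$ containing $(g_a+g_b)/2$, and put $\mathbf N_{ab}=\{c:g_c\in F_{ab}\}$.

**Lemma 2 (Easy games simulate duels).** *If $g_a-g_b\in O(\mathbf N_{ab})$, then $(a,b)$ has a free probe. In an easy game this holds for all essential $a,b$.*

*Proof.* The midpoint $z=(g_a+g_b)/2$ lies in the relative interior of $F_{ab}$. Let $\mu$ be uniform on $\mathbf N_{ab}$. Then $z=\tau g_\mu+(1-\tau)z'$ for some $\tau\in(0,1)$ and $z'\in F_{ab}$. By definition of $P$, we have $z'\le g_\nu$ for some distribution $\nu$. The distribution $\tau\mu+(1-\tau)\nu$ earns at least $z$, and its support contains $\mathbf N_{ab}$. This proves the first claim.

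The polyhedron $P$ is pointed and full-dimensional, and its normal cone at $g_c$ is generated by $C_c$. Its vertices are therefore the essential gain vectors, and its bounded edges join neighbors. If $[g_c,g_{c'}]$ is such an edge and $C_c\cap C_{c'}\subseteq C_e$, then $g_e$ maximizes a linear form exposing that edge, so $g_e$ lies on it.

For essential $a,b$, the vertices $g_a,g_b$ of $F_{ab}$ are connected by a path of bounded edges of $F_{ab}$. Summing local observability along this path gives $g_a-g_b\in O(\mathbf N_{ab})$. ∎

Our lower bounds use the standard testing argument (Auer et al., 2002; Alon et al., 2015) in the following form.

**Lemma 3 (Testing).** *Let $q_0$ be a distribution, and let $\mathbf A_j,\mathbf B_j$ ($j\in[n]$) be sets of actions. Suppose each action lies in at most $\lambda\le n/4$ of the $\mathbf A_j$ and at most $\lambda$ of the $\mathbf B_j$. Suppose that for each $\epsilon\in(0,\epsilon_0]$ there are distributions $q_1,\dots,q_n$ such that*

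1. *every action outside $\mathbf A_j$ has gap at least $\epsilon$ under $q_j$;*
2. *$\mathrm{KL}(h_a(q_0)\|h_a(q_j))$ is at most $C\epsilon^2$ for $a\in\mathbf B_j$, and is zero otherwise.*

*Then $R_T\ge c\min\{T,\sqrt{nT}\}$. If all actions in $\bigcup_j\mathbf B_j$ have gap at least $\delta$ under $q_0$, then also $R_T\ge c\min\{T,(\delta n)^{1/3}T^{2/3}\}$. Here $c>0$ depends only on $\lambda,C,\epsilon_0$.*

*Proof.* Take a minimax learner. Against independent draws from any distribution, her expected sum of gaps is at most $R_T$. Let $\nu$ be her expected number of plays in $\bigcup_j\mathbf B_j$ under $q_0$, and put $\epsilon=\min\{\epsilon_0,\sqrt{n/(8C\lambda\nu)}\}$.

By the chain rule, the divergence between the histories under $q_0$ and $q_j$, averaged over $j$, is at most $C\epsilon^2\lambda\nu/n\le1/8$. By Pinsker's inequality, the average total variation is at most $1/4$. The expected number of plays in $\mathbf A_j$ under $q_j$ is thus at most $\lambda T/n+T/4\le T/2$ on average. Hence $R_T\ge\epsilon T/2$.

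So either $R_T\ge\epsilon_0T/2$ or $32C\lambda\nu R_T^2\ge nT^2$. Use $\nu\le T$ for the first claim and $\nu\le R_T/\delta$ for the second. ∎

## 4 Local games in the partial monitoring hierarchy

The *class* of a rule is the class of $G_{2r}$. Its *degree* $d$ is the largest degree of an essential gain vector of $G_{2r}$. Both are properties of one finite game, and $d$ does not involve the feedback.

**Theorem 4 (Hierarchy of local games).** *All games $G_K$ with $K\ge2r$ have the class of the rule. The rule is trivial if and only if $d=0$. Otherwise:*

- *an easy rule has rate $\sqrt{K^dT}$;*
- *a hard rule satisfies $\min\{T,\sqrt{K^dT}+T^{2/3}\}\lesssim R(K,T)\lesssim(K^d\log K)^{1/3}T^{2/3}$;*
- *a hopeless rule has rate $T$.*

We first give the algorithm, and then the construction behind the lower bounds.

### 4.1 Learning from probes

The algorithm uses exponential weights with least-squares estimates (Dani et al., 2007) and an optimistic bias (Auer et al., 2002).

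**Lemma 5.** *Let $\mathbf S$ be the set of essential actions, with $N=|\mathbf S|\ge2$. Suppose that for every fully supported distribution $w$ on $\mathbf S$ we can write*

$$g_a-g_w=f^1_a+f^2_a\qquad(a\in\mathbf S)$$

*with the following properties.*

1. *For $l=1,2$, the functions $f^l_a$ span a space of dimension at most $n_l$ and have probes of size $V\ge1$.*
2. *Drawing $A\sim w$ and probing $f^1_A$ earns at least $g_w(m)$ in expectation, for every $m$.*

*Then $R_T=O\big(V\sqrt{n_1T\log N}+(V^2n_2\log N)^{1/3}T^{2/3}\big)$, with a universal constant.*

*Proof.* Put

$$\xi_2=\Big(\frac{V^2n_2\log N}T\Big)^{1/3},\quad \xi_1=1-\xi_2,\quad \bar v=V^2\Big(2n_1+\frac{n_2}{\xi_2}\Big),\quad \eta=\sqrt{\frac{\log N}{5T\bar v}}.$$

If $n_2=0$, omit all terms with $l=2$. If $\xi_2>1/2$ or $\eta>1/2$, the claim follows from $R_T\le T$, so assume neither holds.

Start from uniform weights. In each round, with normalized weights $w$, proceed as follows.

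1. The vectors $(f^l_a(m))_{a\in\mathbf S}$, for $m\in\mathbf M$, span a subspace of dimension at most $n_l$. Take a basis $(e_u)$ of it that is orthonormal in $L^2(w)$, and put $\mathcal K_l(a,b)=\sum_ue_u(a)e_u(b)$.
2. Draw $A\sim w$, and independently draw $l$ with probability $\xi_l$. Probe $f^l_A$ to obtain $Y$.
3. Put $Z_a=Y\mathcal K_l(a,A)/\xi_l$ and $v_a=V^2\big(\mathcal K_1(a,a)/\xi_1+\mathcal K_2(a,a)/\xi_2\big)$.
4. Put $\hat g_a=\min\{Z_a+\eta v_a,1/\eta\}$ if $\eta v_a\le1$, and $\hat g_a=1$ otherwise. Multiply the weight of $a$ by $e^{\eta\hat g_a}$.

Conditionally on the past, orthonormality gives

$$\mathbb EZ_a=g_a(m)-g_w(m)\in[-1,1],\qquad \mathbb EZ_a^2\le v_a,\qquad \sum_aw_av_a\le\bar v.$$

When $\eta v_a\le1$, truncation removes at most $(Z_a-1/(2\eta))_+\le\eta Z_a^2/2$. In both cases of step 4 we therefore have

$$\mathbb EZ_a\le\mathbb E\hat g_a\le\mathbb EZ_a+2\eta v_a,\qquad \mathbb E\hat g_a^2\le3v_a,\qquad \eta\hat g_a\le1.$$

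Since $e^x\le1+x+x^2$ for $x\le1$, the usual potential argument gives, for each $a$,

$$\sum_t\hat g_{t,a}\le\frac{\log N}\eta+\sum_t\sum_bw_{t,b}\big(\hat g_{t,b}+\eta\hat g_{t,b}^2\big).$$

Taking expectations yields $\mathbb E\sum_t(g_a-g_{w_t})(m_t)\le(\log N)/\eta+5\eta T\bar v$. The learner earns at least $g_{w_t}(m_t)-\xi_2$ in round $t$. Thus $R_T\le2\sqrt{5T\bar v\log N}+\xi_2T$, which has the stated order. ∎

### 4.2 Lower bounds by random copying

A *$k$-cube* in $G_L$ is specified by a mode, two tuples $i^+,i^-\in[L]^r$, and a partition of the positions $[r]$ into blocks $J_1,\dots,J_k$. For $\omega\in\{\pm1\}^k$, its *corner* $a_\omega$ is the action of that mode which agrees with $i^{\omega_l}$ on each $J_l$. Put

$$\partial=2^{-k}\sum_\omega\omega_1\cdots\omega_k\,g_{a_\omega}.$$

**Lemma 6 (Cubes).** *Fix a $k$-cube in $G_L$, with $k\ge1$. Let $q$ be a fully supported distribution under which all its corners are optimal, and let $\mathbf N_q$ be the set of all actions optimal under $q$.*

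*(a) If $\partial\ne0$, then $R(K,T)\gtrsim\min\{T,\sqrt{K^kT}\}$.*

*(b) If $\partial\notin O(\mathbf N_q)$, then $R(K,T)\gtrsim\min\{T,K^{k/3}T^{2/3}\}$.*

*Proof.* Let $g^*$ be the optimal gain under $q$. The mean of $\partial$ under $q$ is zero, so in case (a) it is not constant. Choose a vector $\psi$ with $\langle\psi,\partial\rangle=1$ that is orthogonal to the constants. In case (b), choose it orthogonal to all of $O(\mathbf N_q)$. Take $\epsilon_0$ with $\epsilon_0|\psi|\le q/2$.

By monotonicity we may assume $K=rn$ and label the arms by $[r]\times[n]$. Draw independent uniform signs $\sigma_{l,t}$ for $l\in[k]$ and $t\in[n]$. Define a random map to $[L]$ by

$$\pi(p,t)=i^{\sigma_{l,t}}(p)\qquad(p\in J_l).$$

For $j=(t_1,\dots,t_k)\in[n]^k$, put $\chi_j=\prod_l\sigma_{l,t_l}$. Let $q_0$ be the law of $m^\pi$ when $m\sim q$ independently of the signs. Let $q_j$ be its law when, given the signs, $m\sim q+\epsilon\chi_j\psi$. Data processing and the $\chi^2$ bound give $\mathrm{KL}(q_0\|q_j)\le2\epsilon^2\sum_m\psi(m)^2/q(m)$.

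By (1), for every action $c$ and feedback symbol $y$,

$$\begin{aligned}g_c(q_j)-g_c(q_0)&=\epsilon\,\mathbb E\big[\chi_j\langle\psi,g_{\pi c}\rangle\big],\\ q_j(h_c=y)-q_0(h_c=y)&=\epsilon\,\mathbb E\big[\chi_j\langle\psi,\mathbf 1\{h_{\pi c}=y\}\rangle\big].\end{aligned}\tag{2}$$

Let $\mathbf A_j$ consist of the actions that use an arm of $J_l\times\{t_l\}$ for every $l$. Each action lies in at most $r^k$ of these sets. If $c\notin\mathbf A_j$, then $\pi c$ does not depend on one of the signs in $\chi_j$, so both lines of (2) vanish.

Every action earns at most $g^*$ under $q_0$. Let $b_j$ have the mode of the cube and arm $(p,t_l)$ in each position $p\in J_l$. Then $\pi b_j$ is the corner indexed by $(\sigma_{l,t_l})_l$. So $b_j$ earns $g^*$ under $q_0$ and, by (2), $g^*+\epsilon$ under $q_j$. Lemma 3, with $n^k$ alternatives and $\mathbf B_j=\mathbf A_j$, proves (a).

In case (b), the second line of (2) also vanishes if $\pi c\in\mathbf N_q$ for every choice of signs. Let $\mathbf B_j$ consist of the other actions of $\mathbf A_j$. Since $\pi c$ depends on at most $r$ signs, their gaps under $q_0$ are at least $2^{-r}$ times the least positive gap under $q$. Lemma 3 proves (b). ∎

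### 4.3 Proof of Theorem 4

*Reduction to $2r$ arms.* Let $K\ge2r$. Any two essential actions of $G_K$ can be written as $\iota a,\iota b$ for one injection $\iota:[2r]\to[K]$. If $q$ exposes $\iota a$, then the law of $m^\iota$ exposes $a$, because $m\mapsto m^\iota$ is onto. Thus $a$ and $b$ are essential.

It follows that the essential gains of $G_K$ have degree at most $d$. They span a space of dimension at most $\binom Kd|D|^{d^s}=O(K^d)$.

By (1), any map between sets of arms transports probes, preserving their size and the property of being free. Since $G_{2r}$ has finitely many pairs, we obtain probes in $G_K$ whose size does not depend on $K$.

*Trivial rules.* If $d=0$, all essential gains are constant, so $G_K$ is trivial. If $d\ge1$, move an essential action with non-constant gain to a disjoint set of arms. This gives a second essential gain vector, so $G_{2r}$ is not trivial.

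*Upper bounds.* We can probe $g_a-g_w$ by drawing $b\sim w$ and probing $g_a-g_b$. For an easy rule, Lemma 2 makes these probes free, and we apply Lemma 5 with $f^1_a=g_a-g_w$ and $f^2_a=0$. For a hard rule, take $f^2_a=g_a-g_w$, and probe $f^1_a=0$ by playing $a$. In both cases $N\le|\Gamma|K^r$.

These bounds hold for all $K\ge2r$. Together with $R(K,T)\ge R(2r,T)$ and Theorem 1, they show that $G_K$ and $G_{2r}$ have the same class.

*Lower bounds.* Let $d\ge1$. We construct a $d$-cube for Lemma 6(a).

Let $q^*$ expose an action $a$ of $G_{2r}$ with gain of degree $d$. Take $L=4r^2$ and a map $\kappa:[L]\to[2r]$ whose fibers have size $2r$. Let $q$ be the law of $m^\kappa$, for $m\sim q^*$, mixed with a small amount of the uniform distribution. Then $q$ has full support and is invariant under permutations within fibers.

Let $c$ be optimal under $q$. If the uniform part is small enough, $\kappa c$ is optimal under $q^*$. Hence $g_{\kappa c}=g_a$ and $\deg g_c\ge d$.

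Let $E_v$ average a function uniformly over the values of all entries involving arm $v$. These are commuting projections, and they give the Hoeffding decomposition

$$f=\sum_Uf_U,\qquad f_U=\prod_{v\in U}(1-E_v)\prod_{v\notin U}E_v\,f.\tag{3}$$

The term $f_U$ depends only on entries in $U^s$. Since $\deg g_c\ge d$, we have $\prod_{v\in U}(1-E_v)g_c\ne0$ for some $U$ with $|U|\ge d$. Passing to a subset, we may take $|U|=d$. The operator $1-E_v$ annihilates the gain of any action that does not use $v$, so $c$ uses every arm of $U$.

For each $v\in U$, choose a different arm $v'$ in the same fiber that $c$ does not use. Replacing any subset of the arms $v$ by the corresponding $v'$ gives the corners of a $d$-cube. Its blocks are the positions holding each $v$, with all remaining positions added to one block. By invariance of $q$, every corner is optimal.

The operator $\prod_{v\in U}(1-E_v)$ annihilates the gain of every corner except $c$. Hence $\partial\ne0$, and $R(K,T)\gtrsim\min\{T,\sqrt{K^dT}\}$.

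The remaining bounds $T^{2/3}$ and $T$ follow from Theorem 1 applied to $G_{2r}$ when $T$ is large, and from the bound just proved when $T$ is bounded. ∎

**Corollary 7.** *A hard rule with one mode satisfies $R(K,T)\gtrsim\min\{T,K^{1/3}T^{2/3}\}$.*

*Proof.* Take neighbors $a,b$ of $G_{2r}$ that violate local observability. They form a $1$-cube. Take $q$ in the relative interior of $C_a\cap C_b$.

This $q$ has full support. Otherwise $C_a\cap C_b$ would lie in a facet of the simplex, so $g_a-g_b$ would be a multiple of a coordinate vector, and one of the two actions would not be essential.

If $c$ is optimal under $q$, then $g_a-g_c$ is non-negative on $C_a\cap C_b$ and vanishes at a relative interior point. So $C_a\cap C_b\subseteq C_c$. Therefore $g_a-g_b\notin O(\mathbf N_q)$, and Lemma 6(b) applies. ∎

In ranking problems the selected arms must be distinct. With one mode, the easy rate is unchanged.

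**Proposition 8 (Distinct arms).** *Restrict a rule with one mode to tuples of distinct arms, and let $d$ be the degree of their gains. If the restricted game is easy for one $K_0\ge2r$, then the restricted family has rate $\sqrt{K^dT}$.*

*Proof.* All actions are essential by symmetry. Injections transport the free probes of the $K_0$-arm game, and Lemma 5 gives the upper bound.

Under the uniform distribution $q_0$, all actions are optimal. By (3) and relabeling, each set $U$ of $d$ arms has an action whose gain has a non-zero component $f_U$, the same up to relabeling. Give $q_U$ the density $1+\epsilon f_U/\mathbb E_{q_0}f_U^2$ with respect to $q_0$. This raises the gain of that action by $\epsilon$. It changes nothing for an action missing some $v\in U$, since $E_vf_U=0$. Apply Lemma 3, with $\mathbf A_U=\mathbf B_U$ the set of actions that use all of $U$. ∎

## 5 Hard local games

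Theorem 4 leaves a range of rates for hard rules. We close it in two cases, and then show that it cannot be closed in general.

### 5.1 Additive gains

A *twin pair* in $G_{2r+1}$ consists of an essential action $a$ of $G_{2r}$ and the action $a'$ obtained by replacing every occurrence of one arm of $a$ by arm $2r+1$.

**Theorem 9 (Five rates at degree at most one).** *A hard rule of degree one has rate $\sqrt{KT}+T^{2/3}$ if every twin pair has a free probe, and rate $K^{1/3}T^{2/3}$ otherwise. The rates of rules with $d\le1$ are exactly*

$$0,\qquad\sqrt{KT},\qquad\sqrt{KT}+T^{2/3},\qquad K^{1/3}T^{2/3},\qquad T.$$

*Proof.* *Suppose the twin pair $(a,a')$ has no free probe.* Start from a fully supported distribution for $G_{2r}$ under which $a$ is optimal. Add arm $2r+1$ as a copy of the replaced arm, so that $a$ and $a'$ are both optimal. Now replace this law by the product of its marginals. The product has full support and preserves the mean of every function of degree at most one. These functions include $g_a$, $g_{a'}$ and all essential gains, so $a$ and $a'$ remain optimal.

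A fully supported distribution is maximized on a bounded face of $P$, so $F_{aa'}$ is bounded. A distribution $q$ maximized exactly on $F_{aa'}$ then has full support, and $\mathbf N_q=\mathbf N_{aa'}$. By Lemma 2, $g_a-g_{a'}\notin O(\mathbf N_q)$. Lemma 6(b) and Theorem 4 give the rate $K^{1/3}T^{2/3}$.

*Suppose every twin pair has a free probe.* Group the essential actions of $G_K$ into orbits under permutations of the arms. The number of orbits is bounded independently of $K$. We first build a free probe for any two actions in one orbit.

Write them as $\pi a$ and $\pi'a$, where $a$ is essential in $G_{2r}$ and uses arms $1,\dots,k$. For $0\le v\le k$, let $c_v$ be the image of $a$ under the map that follows $\pi'$ on $[v]$ and $\pi$ elsewhere. Define $\bar c_v$ with $\pi$ and $\pi'$ exchanged. Additivity gives

$$g_{c_v}+g_{\bar c_v}=g_{\pi a}+g_{\pi'a}.$$

Each pair $(c_{v-1},c_v)$ is the image of a twin pair, so it has a free probe. Draw $v$ uniformly from $[k]$. With probability $1/2$, run that probe and multiply its output by $2k$. Otherwise play $\bar c_{v-1}$ or $\bar c_v$ with equal probabilities and output zero. The mean output telescopes to $g_{\pi a}-g_{\pi'a}$, and the displayed identity shows that this probe is free.

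Let $w^b$ be $w$ conditioned on the orbit of $b$. Apply Lemma 5 with $f^1_b=g_b-g_{w^b}$ and $f^2_b=g_{w^b}-g_w$. The first is probed freely against an action drawn from $w^b$, and the second by global observability. Here $n_1=O(K)$ and $n_2=O(1)$, which matches the lower bound of Theorem 4.

*All five rates occur.* Four appear in Table 1 below. For $\sqrt{KT}+T^{2/3}$, give each arm two bits. Use one mode for the usual binary duel on each bit, and a third mode that earns zero and reveals both bits of an arm. This rule is globally observable, and its twin pairs have free probes. If only arm 1 has non-zero bits, both equal to 1, then its two self-duels are the only optimal actions. A free probe for that pair could use no other action, and self-duels reveal nothing. By Lemma 2, the rule is hard. ∎

### 5.2 Duels

For a duel, $g$ and $h$ are functions on $D^2$. Let $\mathcal A$ be the space of functions $u(x)+u'(y)$. Let $\mathcal H$ be spanned by the functions of $h(x,y)$, together with the functions of $h(y,x)$ if $g$ is symmetric.

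**Theorem 10 (Seven rates for duels).** *The rate of every duel is given by Table 1, and all seven rates occur.*

**Table 1: Classification of duels.** Unless stated otherwise, the examples have $D=\{0,1\}$ and comparison feedback.

| Rule | Rate | Example |
|---|---|---|
| trivial | $0$ | constant gain |
| easy, $d=1$ | $\sqrt{KT}$ | $g=(x+y)/2$ |
| easy, $d=2$ | $K\sqrt T$ | $g=\lvert x-y\rvert$ |
| hard, $d=1$ | $K^{1/3}T^{2/3}$ | $g=\min(x,y)$ |
| hard, $d=2$, $g\in\mathcal H+\mathcal A$ | $K\sqrt T+K^{1/3}T^{2/3}$ | $g=\max(x,y)$ |
| hard, $d=2$, $g\notin\mathcal H+\mathcal A$ | $K^{2/3}T^{2/3}$ | $D=\{0,1,2\}$, $g=\mathbf 1\{x>y\}$, $h=\mathbf 1\{x<y\}$ |
| hopeless | $T$ | $D=\{0,\frac12,1\}$, $g=(x+y)/2$ |

*Proof.* After Theorem 4 and Corollary 7, only the upper bound in row five and the lower bound in row six remain.

*Row five.* Write $g=g^1+g^2$ with $g^1\in\mathcal H$ and $g^2\in\mathcal A$. To probe $g^1_a-g^1_b$, play $a$ or $b$ with equal probabilities. If $g$ is symmetric, also reverse the chosen pair with probability $1/2$. This earns $(g_a+g_b)/2$. By global observability in $G_4$, the remainder $g^2_a-g^2_b$ has a probe of bounded size for essential $a,b$. Apply Lemma 5 with $f^l_a=g^l_a-g^l_w$, $n_1\le K^2$ and $n_2\le|D|K$.

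*Row six.* Since $d=2$, the action $(1,2)$ is essential and its gain differs from those of the self-duels. So some law of $(m_1,m_2)$ makes it strictly better than $(1,1)$ and $(2,2)$, and also than $(2,1)$ unless $g$ is symmetric. Set $m_3=m_1$ and $m_4=m_2$, and mix in a little of the uniform law to obtain $q$.

The optimal actions under $q$ are $\{1,3\}\times\{2,4\}$, together with their reversals if $g$ is symmetric. The first four form a $2$-cube, with

$$4\partial=g(m_1,m_2)-g(m_3,m_2)-g(m_1,m_4)+g(m_3,m_4).$$

If $\partial\in O(\mathbf N_q)$, fixing $m_3,m_4$ would give $g\in\mathcal H+\mathcal A$. So Lemma 6(b) applies with $k=2$.

*The examples.* We check those that are not trivial.

- The binary average is easy by Gajane and Urvoy (2015).
- The gain $|x-y|$ is a function of the feedback, so its game is easy.
- The minimum and maximum equal $(x+y\mp|x-y|)/2$, so both are globally observable. The essential actions are the self-duels for the minimum, and the other pairs for the maximum.
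- For the minimum, only self-duels are optimal under the uniform law, and they reveal nothing. So $(1,1)$ and $(2,2)$ have no free probe.
- For the maximum, condition the uniform law on $m_1\ne m_2$ and $m_3\ne m_4$. Only $(1,2)$, $(3,4)$ and their reversals are optimal. They cannot distinguish the outcomes $0000$ and $1100$, so $(1,2)$ and $(3,4)$ have no free probe.
- In row six, the gain of $(i,j)$ is the feedback of $(j,i)$, which gives global observability. If $g-ch=u(x)+u'(y)$, the diagonal forces $u'=-u$. Then $u(x)-u(y)=1$ for all $x>y$, which is impossible with three values. The cube argument above then shows that the rule is hard.
- In row seven, $(\frac12,0,0,0)$ and $(1,0,0,0)$ give identical feedback for every action, but different values of $m_1-m_2$. ∎

### 5.3 Regret and girth

Define the *arm exponent* of a hard rule by

$$\alpha=\limsup_{K\to\infty}\frac{3\log\theta(K)}{\log K},\qquad \theta(K)=\limsup_{T\to\infty}\frac{R(K,T)}{T^{2/3}}.$$

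In Theorems 9 and 10, $\alpha\in\{0,1,2\}$. For the next examples we need an upper bound in which the costly actions may depend on the opponent's distribution. We use the information-theoretic method of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019b).

**Lemma 11.** *Let $\mathbf S$ be a set of $N\ge2$ actions containing an optimal action for every distribution. Suppose that for every $q$ there is a non-empty set $\mathbf B$ of at most $\beta$ actions with the following property. Each $g_a$, $a\in\mathbf S$, is a sum of terms $f\circ h_c$ with $|f|\le1$, consisting of at most $V_1$ terms with $c\in\mathbf B$ and at most $V_2$ terms with $g_c(q)\ge g_a(q)$. Here $V_1,V_2$ are positive integers. Then*

$$R_T=O\big(V_2\sqrt{NT\log N}+(V_1^2\beta\log N)^{1/3}T^{2/3}\big).$$

*Proof.* By the minimax theorem, it suffices to consider a known prior on outcome sequences. Let $a^*\in\mathbf S$ be best in hindsight. Given the past, let $w$ be the law of $a^*$, and let $q_a$ be the law of the current outcome given $a^*=a$. Apply the hypothesis to $q=\sum_aw_aq_a$.

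Let $\mu_a$ be uniform over the actions in the $V_2$ terms of the second kind, padding with zero terms that use $a$ itself. For $\xi\le1/2$, play

$$p=(1-\xi)\sum_aw_a\mu_a+\xi\operatorname{Unif}(\mathbf B).$$

Put $\mathrm{KL}_{ac}=\mathrm{KL}(h_c(q_a)\|h_c(q))$. The information gained about $a^*$ in this round is $\mathcal I=\sum_{a,c}w_ap_c\mathrm{KL}_{ac}$.

The regret of the round is at most $\xi+\sum_aw_a(g_a(q_a)-g_a(q))$. By Pinsker's inequality, a term $f\circ h_c$ contributes at most $\sqrt{2\mathrm{KL}_{ac}}$ to $g_a(q_a)-g_a(q)$. The terms of the first kind therefore contribute at most $V_1\sqrt{2\beta\mathcal I/\xi}$ in total. Since $w_a\mu_a\le2p$, the others contribute at most

$$V_2\sum_a\Big(2w_a^2\sum_c\mu_a(c)\mathrm{KL}_{ac}\Big)^{1/2}\le2V_2\sqrt{N\mathcal I}.$$

The expected sum of $\mathcal I$ over all rounds is at most $\log N$. By Cauchy–Schwarz,

$$R_T\le\xi T+\big(V_1\sqrt{2\beta/\xi}+2V_2\sqrt N\big)\sqrt{T\log N}.$$

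Take $\xi=(V_1^2\beta\log N/T)^{1/3}$. If this exceeds $1/2$, use $R_T\le T$. ∎

Fix $k\ge2$, and take $s=2$ and $D=\{0,1\}$. Regard the entries as the edges of the complete bipartite graph on two copies of $[K]$. The *tour rule* has two modes.

- A *tour* selects a closed walk $e_1,\dots,e_{2k}$. It earns $\frac1{2k}\sum_tm(e_t)$ and reveals $\sum_t(-1)^tm(e_t)$. This is a duel between the even and odd edges of the walk.
- A *query* earns zero and reveals the value of one edge.

Let $z_k(K)$ be the largest number of edges in a subgraph with no cycle of length at most $2k$.

**Theorem 12 (Girth).** *The tour rule is hard, has degree two, and has rate*

$$K\sqrt T+z_k(K)^{1/3}\,T^{2/3}.$$

*Proof.* The essential actions are the $K^2$ tours that repeat one edge, so $d=2$. Take these as $\mathbf S$.

For the upper bound we use the greedy spanner of Althöfer et al. (1993). Given $q$, scan the edges in decreasing order of mean value. Keep an edge unless it closes a cycle of length at most $2k$ with edges already kept. Let $\mathbf B$ contain one query for each kept edge, so that $|\mathbf B|\le z_k(K)$.

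If $e$ is discarded, pad its cycle to length $2k$ by going back and forth along one edge. The resulting tour earns at least the mean of $m(e)$. Moreover, $m(e)$ is a signed sum of its feedback and the values of fewer than $2k$ kept edges. The feedback is bounded by $k$ in absolute value, so Lemma 11 applies with $V_1=2k$ and $V_2=k$.

Theorem 4 gives the lower bound $\min\{T,K\sqrt T\}$. For the other term, take an extremal graph $X$. Under $q_0$, the edges of $X$ carry independent fair bits and all other edges carry zero. For $e\in X$, let $q_e$ raise the mean of $m(e)$ by $\epsilon$. Let $\mathbf A_e$ be the set of tours through $e$.

A tour inside $X$ traces a tree, so it crosses each edge equally often in both directions. Its feedback is therefore identically zero. We may take $\mathbf B_e$ to consist of the queries of $e$ and the tours through $e$ that leave $X$. Their gaps under $q_0$ are at least $1/(4k)$, and Lemma 3 concludes. ∎

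For $k=2,3,5$, projective planes and the graphs of Benson (1966) give $z_k(K)=\Theta(K^{1+1/k})$. The arm exponents $3/2$, $4/3$ and $6/5$ therefore occur. The assertion that this formula holds for every $k$ is the girth conjecture of Erdős (1964).

**Remark (Utility-based outcomes).** Non-integer exponents occur for $s=1$ too. Give arm $i$ two signs $x_i,y_i$, and play the tour rule with $k=2$ and $m(i,j)=(1+x_iy_j)/2$. This restricts the opponent, so $\alpha\le3/2$.

Let $X$ be the incidence graph of a projective plane of order $2^u$ with $K$ points. It is regular of odd degree $\Theta(\sqrt K)$. Draw $x$ uniformly, and let $y_j$ be the majority of the signs of its neighbors. Then $\mathbb Ex_iy_j=\Theta(K^{-1/4})$ on $X$, and $\mathbb Ex_iy_j=0$ elsewhere.

Let $q_0$ be the equal mixture of this law and the uniform law $\upsilon$. For $e=(i,j)\in X$, put $q_e=q_0+2\epsilon x_iy_j\upsilon$. Lemma 3 applies with the same sets as above, $n=\Theta(K^{3/2})$ and $\delta=\Theta(K^{-1/4})$. Hence $5/4\le\alpha\le3/2$.

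### 5.4 Undecidability

A matroid on $[n]$ with rank function $\mathrm{rk}$ is *almost entropic* if, for every $\epsilon>0$, there are finite random variables $\zeta_1,\dots,\zeta_n$ whose joint entropies in bits satisfy $|H(\zeta_I)-\mathrm{rk}(I)|<\epsilon$ for all $I\subseteq[n]$. We use two known results.

- The closure of the set of entropy functions $I\mapsto H(\zeta_I)$ is a cone (Zhang and Yeung, 1997).
- No algorithm decides whether a finite matroid is almost entropic (Yashfe, 2025).

**Theorem 13 (Undecidability).** *No algorithm, given a hard rule with rational gains and an integer $n$, decides whether $\alpha=n$.*

*Proof.* Take a matroid of rank $\rho$ on $[n]$. We may assume $\rho<n$, since the free matroid is entropic. A *dependence* is a pair $(I,i)$ with $i\notin I$ and $\mathrm{rk}(I\cup\{i\})=\mathrm{rk}(I)$. Call $X\subseteq[K]^n$ *consistent* if, for every dependence, words of $X$ that agree on $I$ also agree at $i$.

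Let $\Phi(K)$ be the largest size of a consistent set, and put $\varphi=\limsup_K\log\Phi(K)/\log K$. The coordinates in a basis determine the word, so $\Phi(K)\le K^\rho$.

*Step 1: the matroid is almost entropic if and only if $\varphi=\rho$.* This is an instance of a known link between entropy and functional dependencies (Gogacz and Toruńczyk, 2017). We include the argument.

Suppose $X$ is consistent and $|X|\ge K^{\rho-\epsilon}$. Let $\zeta$ be uniform on $X$. Then $\zeta_I$ is determined by $\mathrm{rk}(I)$ coordinates, and it determines $\zeta$ together with $\rho-\mathrm{rk}(I)$ further coordinates. Hence

$$\mathrm{rk}(I)-\epsilon\le H(\zeta_I)/\log_2K\le\mathrm{rk}(I).$$

By the cone property, $\varphi=\rho$ implies that the matroid is almost entropic.

Conversely, take $\zeta$ as in the definition, with rational probabilities. For a large multiple $u$ of their denominators, let $X$ consist of the $n$-tuples of strings of length $u$ whose joint empirical law is that of $\zeta$. Its projection on $I$ has size $2^{uH(\zeta_I)+o(u)}$, and each coordinate takes at most $K=\lceil2^{(1+\epsilon)u}\rceil$ values.

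Permuting the $u$ places acts transitively on every projection. For a dependence $(I,i)$, each $x_I$ therefore extends to at most $2^{2\epsilon u+o(u)}$ values of $x_i$. For each dependence in turn, and each $x_I$, keep only the words with the most frequent $x_i$. There are at most $n2^n$ dependences, so a consistent set of size at least $2^{u(\rho-\epsilon-2\epsilon n2^n)-o(u)}$ remains. Letting $u\to\infty$ and then $\epsilon\to0$ gives $\varphi=\rho$.

*Step 2: the rule.* A *color* is an element $c\in[K]^{n-\rho}$. An outcome supplies bits $z(x)$ and $v(x,c)$ for all words $x\in[K]^n$ and colors $c$. Formally, take $s=2n-\rho$ and $D=\{0,1\}^2$. Let $v(x,c)$ be the first bit of entry $(x,c)$, and let $z(x)$ be the second bit of entry $(x,x_1,\dots,x_1)$. The modes are as follows.

- $\mathrm{play}(x,c)$ earns $(z(x)+v(x,c))/2$ and reveals $v(x,c)$.
- $\mathrm{query}(x)$ earns zero and reveals $z(x)$.
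- For each dependence $(I,i)$, the mode $\mathrm{link}(x,x',c,y)$ takes words with $x_I=x'_I$. It earns the average of $\mathrm{play}(x,c)$ and $\mathrm{play}(x',c)$. It reveals $z(y[i\leftarrow x_i])-z(y[i\leftarrow x'_i])$, where the arrow replaces coordinate $i$ of the word $y$.

The shared coordinates of $x$ and $x'$ are listed only once, and unused positions are ignored. This is a rule with $r=4n$, computable from the matroid.

*Step 3: lower bound.* Identify $[K]$ with $\mathbb Z_K$, and let $X$ be a largest consistent set. Give each color $c$ an independent uniform translate $X_c$ of $X$. Each translate is consistent. A word is covered with probability at least $1-e^{-\Phi(K)/K^\rho}\ge\Phi(K)/(2K^\rho)$. Fix translates whose union $W$ has size at least $K^{n-\rho}\Phi(K)/2$.

Under $q_0$, let $v(x,c)=\mathbf 1\{x\in X_c\}$, and let the $z(x)$ be independent fair bits. For $j\in W$, let $q_j$ raise the mean of $z(j)$ by $2\epsilon$. Let $\mathbf A_j$ consist of the actions whose gain involves $z(j)$. Let $\mathbf B_j$ consist of the queries of $j$, and the links with $x_i\ne x'_i$ whose feedback involves $z(j)$.

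By consistency, such a link has $v(x,c)=0$ or $v(x',c)=0$. So every action in $\mathbf B_j$ has gap at least $1/4$ under $q_0$. Lemma 3 gives

$$\theta(K)^3\gtrsim K^{n-\rho}\Phi(K).\tag{4}$$

*Step 4: upper bound.* Let $\mathbf S$ contain one play for each $(x,c)$. Given $q$, scan these plays in decreasing order of mean gain. Maintain $n$ graphs on $[K]$, initially without edges. When $(x,c)$ is scanned, join $x_i$ to $x'_i$ in graph $i$ for every previously scanned $(x',c)$ and every dependence $(I,i)$ with $x_I=x'_I$.

Call two words *equivalent* if, for every $i$, their $i$th coordinates are currently connected in graph $i$. After updating the graphs, keep $x$ unless it is equivalent to a word already kept. Let $\mathbf B$ contain one query for each kept word.

For equivalent words, the difference of their $z$-values is a signed sum of at most $nK$ link feedbacks, obtained by changing one coordinate along one edge at a time. These links average plays already scanned, so they earn at least as much as the current play. Lemma 11 thus applies with $V_1=1$ and $V_2=nK+1$.

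It remains to count the kept words. Fix an integer $\ell\ge2$, and call a component *large* if it has at least $\ell$ vertices and *small* otherwise. Components only merge. Among all components that ever occur in graph $i$, the minimal large ones are therefore disjoint, so there are at most $K/\ell$ of them. The maximal small ones partition $[K]$.

Suppose some $x_i$ lies in a large component when $x$ is kept. Label $x$ by $i$, a minimal large component inside that one, and the other $n-1$ coordinates of $x$. Two kept words cannot have the same label, since the later one would be equivalent to the earlier one. There are at most $nK^n/\ell$ such words.

Let $Z_c$ be the set of remaining words that were kept with color $c$. If two of them agree on $I$, for a dependence $(I,i)$, then their $i$th coordinates shared a small component when the later one was kept. Choose independently a uniform representative of every maximal small component of every graph. The words of $Z_c$ made entirely of representatives form a consistent set, of expected size at least $|Z_c|\ell^{-n}$. Hence $|Z_c|\le\ell^n\Phi(K)$.

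Kept words are distinct, so there are also at most $K^n$ of them. Lemma 11 gives

$$\theta(K)^3\lesssim\min\Big\{K^n,\ \frac{nK^n}\ell+K^{n-\rho}\ell^n\Phi(K)\Big\}\log K.\tag{5}$$

By (4), (5) and Theorem 4, the rule is hard. If $\varphi=\rho$, these bounds give $\alpha=n$. If $\varphi<\rho$, take $\ell=\lceil K^\tau\rceil$ with $\tau=(\rho-\varphi)/(n+1)$, which gives $\alpha\le n-\tau$. By Step 1, deciding whether $\alpha=n$ would decide whether the matroid is almost entropic. ∎

## 6 Partial monitoring algorithms and their use for local games

Generic bounds for finite games are usually stated in terms of the number of actions, which is $\Theta(K^r)$ here. Bartók (2013) replaces it by the size $N'$ of the largest point-local game. Gajane and Urvoy (2015) observed that $N'$ is still of order $K^2$ for duels. Lattimore and Szepesvári (2019b) give explicit bounds for all easy and hard games, and Lattimore and Szepesvári (2020) attain such bounds by exploration by optimisation.

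The closest upper bounds come from linear partial monitoring, studied by Kirschner et al. (2023) in the stochastic setting and by Di Gennaro et al. (2025) in the adversarial setting. Both treat linear duels, and both express local observability as estimation from actions that are no worse than those being compared. Lemma 2 is a version of that idea in which one distribution works for every outcome. Their bounds contain alignment constants that must be evaluated for each game. Theorem 4 determines the growth in $K$ for every easy rule, with a matching lower bound.

The closest classification is due to Chen, Han and Wang (2021). They obtain the rate $\sqrt{K^dT}$ when the gain is a degree-$d$ polynomial of the sum of the selected values and the feedback is a bandit observation. Their values are continuous and ours are finite. Theorem 4 and Proposition 8 show that the same law holds for arbitrary local gains and every easy feedback. Their lower bound hides a perturbation on a set of $d$ arms, and we use this idea too. The random copying in Lemma 6 makes it work when many actions are dominated, and when information must be hidden from all optimal actions.

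**Table 2: Summary of guarantees.** Logarithms and estimator-dependent constants are omitted.

| Source | Setting | Regret |
|---|---|---|
| Bartók (2013) | easy games | $\sqrt{N'T}$, with $N'$ up to $K^r$ |
| Lattimore and Szepesvári (2019b) | easy games | $K^{3r/2}\sqrt T$ |
| Lattimore and Szepesvári (2019b) | hard games | $K^{2r/3}T^{2/3}$ |
| REX3 | average gain, relative feedback | $\sqrt{KT}$, optimal |
| Chen, Han and Wang (2021) | polynomial of a sum, bandit feedback | $\sqrt{K^dT}$, optimal |
| Theorem 4 | every easy rule | $\sqrt{K^dT}$, optimal |
| Theorem 4 | every hard rule | $K^{d/3}T^{2/3}$ |

Although $G_K$ has exponentially many outcomes, the algorithm behind Theorems 4, 9 and 10 uses polynomially many arithmetic operations in $K$ per round. Its probes are computed once, in a game with at most $2r+1$ arms. Its subspaces are found by expanding the gains in a product basis, where each gain has a bounded number of non-zero coefficients. The upper bounds obtained from Lemma 11 are not constructive.

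## 7 Conclusion

For a local game, being easy already determines the dependence on the number of arms, and the feedback has no further effect on the rate. The rate $\sqrt{KT}$ of binary dueling bandits is the degree-one case of this fact. For hard games the feedback does matter. Additive gains and duels have short lists of rates, but the general class encodes extremal graph problems and has an undecidable exponent.

Our rates leave a factor of at most $\sqrt{\log K}$, and we have not optimized their dependence on the rule. We also do not know whether the arm exponent is undecidable when $s=1$.

## Appendix: Notation table

| Notation | Description |
|---|---|
| $K$, $T$ | number of arms, horizon |
| $r$, $s$ | number of arms in an action, in an entry |
| $G_K$, $R(K,T)$ | game on $K$ arms, its minimax regret |
| $g_a$, $h_a$, $C_a$ | gain vector, feedback map and cell of action $a$ |
| $\pi a$, $m^\pi$ | image of an action, pullback of an outcome |
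| $O(\mathbf A)$ | functions observable from the actions in $\mathbf A$ |
| $d$, $\alpha$ | degree and arm exponent of a rule |

## References

N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: beyond bandits. *COLT*, 2015.

I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

G. Bartók. A near-optimal algorithm for finite partial-monitoring games against adversarial opponents. *COLT*, 2013.

G. Bartók, D. Foster, D. Pál, A. Rakhlin and Cs. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

C. Benson. Minimal regular graphs of girths eight and twelve. *Canadian Journal of Mathematics*, 18, 1966.

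X. Chen, Y. Han and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021. arXiv:2101.01301.

V. Dani, T. Hayes and S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.

F. Di Gennaro, K. Eldowa and N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.

P. Erdős. Extremal problems in graph theory. In *Theory of Graphs and its Applications*, 1964.

P. Gajane and T. Urvoy. Utility-based dueling bandits as a partial monitoring game. arXiv preprint, 2015.

P. Gajane, T. Urvoy and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. *ICML*, 2015.

T. Gogacz and S. Toruńczyk. Entropy bounds for conjunctive queries with functional dependencies. *ICDT*, 2017.

J. Kirschner, T. Lattimore and A. Krause. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. *JMLR*, 2023. arXiv:2302.03683.

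T. Lattimore and Cs. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*, 2019a. arXiv:1805.09247.

T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019b. arXiv:1902.00470.

T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020. arXiv:1907.05772.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.

Z. Zhang and R. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory*, 43, 1997.
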